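# Acceleration of the path-following method for semidefinite programming by a lagging scaling matrix

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We consider minimization of a linear function of $n$ variables under a strictly feasible Linear Matrix Inequality (LMI) of size $\nu$, with a bounded feasible set and $z$ nonzero coefficients. We give a randomized method, in the real-number model, which doubles the penalty parameter along the central path. For $n=O(\nu)$ its cost is, up to logarithmic factors, $\sqrt\nu\,(z+\nu^3)$ with traditional linear algebra and $\sqrt\nu\,(z+\nu^\omega)$ with matrix multiplication of exponent $\omega>2$. For $m$ general type $\mu\times\mu$ inequalities in $n\ge\mu$ variables, with traditional linear algebra, the basic method is accelerated by the factor $\min\{n,\ m\mu,\ m^{3/2}\mu^{5/2}/n\}$, again up to logarithms. When $m=1$ and $n$ is of order $\mu$, this factor is $n$, against $n^{1/5}$ in the theorem of Nesterov and Nemirovskii.

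**Key words:** interior-point methods; path-following methods; Linear Matrix Inequalities; rank 1 corrections; randomized preconditioning

# 1 Introduction

The subject of this paper is the arithmetic cost of following the central path of a semidefinite program. We show that the path can be followed with a nearly square-root number of linear systems per doubling of the penalty, without ever assembling a Hessian of the barrier.

## 1.1 The problem

Let $S_{\mathcal M}$ be the space of symmetric block-diagonal matrices with blocks of sizes $\mu_1,\dots,\mu_m$. Put $\nu=\sum\mu_i$ and $\mu=\max\mu_i$. We write $\langle X,Y\rangle=\mathrm{Tr}(XY)$, $\|\cdot\|_2$ for the Frobenius (or Euclidean) norm, and $\|\cdot\|$ for the operator norm. Matrix inequalities refer to the semidefinite order. Matrices $U,V$ are *$q$-compatible* if $q^{-1}U\le V\le qU$.

The problem is

$$\text{minimize } c^Tx\quad\text{subject to}\quad \mathcal A(x)=Ax+a\ge0, \tag{1}$$

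where $A:\mathbf R^n\to S_{\mathcal M}$ is linear. The matrices $Ae_1,\dots,Ae_n$ are given by lists of their nonzero entries, $z$ in total. Throughout, (1) is strictly feasible and its feasible set $G$ is bounded. Hence $A$ is injective and $n\le\mu\nu$.

Real arithmetic operations, comparisons, square roots and standard Gaussian samples have unit cost.

## 1.2 Basic barrier method and known accelerations

Let $F(x)=-\ln\mathrm{Det}\,\mathcal A(x)$, and let $x^*(t)$ minimize $F_t(x)=tc^Tx+F(x)$. Fix $\kappa\in(0,1/4]$. A strictly feasible $x$ is *$\kappa$-close* to $x^*(t)$ if the Newton decrement of $F_t$ at $x$ is less than $\kappa$. Following Nesterov and Nemirovskii [NN 93], we measure a method by the cost of the Basic Subproblem:

(BSP): given $x_0$ which is $\kappa$-close to $x^*(t)$, and $t'\in\{2t,t/2\}$, find a point $\kappa$-close to $x^*(t')$.

Suppose a strictly feasible point is given, and let $\gamma$ be the asymmetry coefficient of $G$ with respect to it. Then a feasible solution of relative accuracy $\varepsilon$ takes $O(\ln(2\nu/(\varepsilon\gamma)))$ such subproblems [NN 93, Sect. 1.2–1.3].

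The basic method solves (BSP) in $O(\sqrt\nu)$ Newton steps. For $m$ dense blocks of size $\mu\le n$, a step costs $mn^2\mu^2$ with traditional linear algebra. The main result of [NN 93] reduces the total by the factor $\max\{n^{1/3}\mu^{-1/6},n^{1/5}\}$, using prescaled Conjugate Gradients. A second scheme there, based on Karmarkar's corrections [Ka 84], gains $\min\{n,m^{1/2}\}$.

Later bounds are listed below, without logarithmic factors and arbitrarily small losses in exponents. Here $\omega\in(2,3]$ is any number such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Every $\omega>9/4$ has this property [Op 26].

- Cutting plane methods cost $n(z+\nu^3+n^3)$ with traditional linear algebra [Va 96], and $n(z+\nu^\omega+n^2)$ with fast multiplication [LSW 15].
- Jiang, Kathuria, Lee, Padmanabhan and Song [JKLPS 20] obtain $\sqrt\nu(n\nu^2+n^\omega+\nu^\omega)$. This relies on fast rectangular multiplication: with the traditional one, the first Hessian alone costs $n^2\nu^2$. The bound is improved in [HJSTZ 22] for $n$ near $\nu^2$, and in [SZ 26a] for $n\ll\nu$.
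- For $n$ of order $\nu$, Song and Zhang [SZ 26b] use fast multiplication to obtain $\nu^{13/4}$ for dense data. For sparse data, with $n\le\nu$, they obtain
$$\min\{\nu^{151/52}+\nu^{87/52}z^{8/13}+\nu^{21/26}z,\ \ \nu^{313/108}+\nu^{97/108}z\}. \tag{2}$$

## 1.3 Acceleration: motivation and summary of results

Let $p\in(0,1/2)$ be the admissible probability of failure, and put $\chi=\ln(2\nu/p)$. The notation $\tilde O$ hides fixed powers of $\chi$, and "poly" denotes a quantity bounded by a fixed power of $2\nu/p$. Constants may depend on $\kappa$.

**Theorem 1.1** *Let (1) be strictly feasible with a bounded feasible set. There is a randomized method which solves (BSP) with probability at least $1-p$. With traditional linear algebra its arithmetic cost is*

$$\tilde O\Big(\sqrt\nu\,\big\{(1+n/\nu)\,z+\mu(n+\mu)(n+\nu)\big\}+n^3\Big). \tag{3}$$

*With matrix multiplication of exponent $\omega\in(2,3]$ its cost is*

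$$\tilde O\Big(\sqrt\nu\,\big\{(1+n/\nu)\,z+(1+n/\nu)^2\nu^\omega\big\}+n^\omega\Big). \tag{4}$$

For $n=O(\nu)$ these bounds are at most $\tilde O(\sqrt\nu(z+\nu^3))$ and $\tilde O(\sqrt\nu(z+\nu^\omega))$. For one block, this is what the basic method spends on the gradients of $F$ alone.

Thus one dense LMI with $n$ of order $\nu$ costs $\tilde O(\nu^{3.5})$ with traditional linear algebra. The bound of [NN 93] is $\nu^{4.3}$, and the best earlier bound we know in this model is $\nu^4$. With fast multiplication, (2) is replaced by $\nu^{11/4}+\nu^{1/2}z$. For fully dense data *and* fast multiplication, the bound $\nu^{13/4}$ remains better than ours.

The proof has two parts. In Section 2 we split (BSP) into $O(\ln2\nu)$ rounds, each with $\tilde O(\sqrt\nu)$ Newton systems. Within a round, the scaling matrices of these systems stay within a constant factor of a matrix which undergoes only $\tilde O(\sqrt\nu)$ rank 1 corrections *in total*. By comparison, the rank inequality of [JKLPS 20] allows $\nu^{1/4}$ corrections of rank $\sqrt\nu$ each. In Section 3 we build and maintain a prescaling matrix for such systems, with $\tilde O(1)$ readings of the data per correction. Section 4 counts the operations.

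Several ingredients come from earlier work.

- Our step is related to Douglas–Rachford splitting [LM 79] and to modified barriers [Po 92]. Newton steps in the scaling matrix, and the divergence $D$ below, appear in [Pe 23].
- For Linear Programming, recentering by a nonlinear fixed point equation after a constant-factor change of the penalty is used in [LP 26].
- Removing a few directions and sampling the rest is the idea of Hutch++ [MMMW 21]. Nested subspaces, decreasing Gram matrices and sampled Hessians are used for semidefinite programming in [SZ 26b].
- Gradual removal of a regularizer follows iterative row sampling [LMP 13]. Hiding the randomness of a solver by noise is due to [LS 15].

The main new ingredient is the exchange rule of Sect. 2.2, with the potential that counts the exchanges.

# 2 Acceleration by a Lagging Scaling Matrix

In this section all computations are exact. Appendix A shows that accuracy $1/\mathrm{poly}$ suffices.

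## 2.1 Preliminary remarks

For positive definite $U,V$, let $e^{\ell_i}$ be the eigenvalues of $U^{-1}V$, and set

$$d(U,V)=\Big(\sum\ell_i^2\Big)^{1/2},\qquad D(U,V)=\sum(e^{\ell_i}+e^{-\ell_i}-2)=-\langle U-V,U^{-1}-V^{-1}\rangle .$$

The function $d$ is a complete metric [Bh 07, Ch. 6]. Clearly $d^2\le D$, and $U,V$ are $(D+2)$-compatible.

Put $b=t'c$, $S_*=\mathcal A(x^*(t'))$ and $X_*=S_*^{-1}$, so that $A^*X_*=b$. We measure the quality of a *scaling matrix* $W>0$ by the convex function

$$\delta(W)=D(W,X_*)=\langle W,S_*\rangle+\langle W^{-1},X_*\rangle-2\nu .$$

The method never evaluates $\delta$. At the beginning,

$$\delta(\mathcal A(x_0)^{-1})\le3\nu. \tag{5}$$

Indeed, let $S=\mathcal A(x^*(t))$. The matrix $t'S^{-1}-tX_*$ lies in $\mathrm{Ker}\,A^*$, so it is orthogonal to $S_*-S$. This gives $t'\langle S^{-1},S_*\rangle+t\langle S,X_*\rangle=(t+t')\nu$, which is Lemma 2.1 of [NN 93]. Hence the two inner products sum to at most $3\nu$. By self-concordance [NN 94], $x^*(t)-x_0$ has local norm at most $\kappa/(1-\kappa)\le1/3$ at $x_0$. So $\mathcal A(x_0)$ and $S$ are $3/2$-compatible, and (5) follows.

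A *round* starts from a matrix $W_0=L_0L_0^T$, with $L_0$ block-diagonal and $\delta(W_0)\le3\nu$, and halves $\delta$. We pass to coordinates in which $W_0=I$. That is, we put

$$Bh=L_0^T(Ah)L_0,\qquad S_0=L_0^T\mathcal A(x_0)L_0,$$

and replace $S_*,X_*$ by $L_0^TS_*L_0$ and its inverse. Then $B^*X_*=b$ and $S_*\in S_0+\mathrm{Im}\,B$. The mapping $B$ is kept in product form.

Define the symmetric $n\times n$ matrix $H(U,V)$ by

$$h^TH(U,V)h=\mathrm{Tr}\big(U(Bh)V(Bh)\big),\qquad H_U=H(U,U).$$

It is symmetric and bilinear in $(U,V)$, and positive semidefinite when $U,V\ge0$. Consequently

$$H_U-H_V=H(U+V,U-V),\qquad 0\le U\le qV\ \Rightarrow\ H_U\le q^2H_V. \tag{6}$$

Consider affine spaces $\mathcal X=\{Y\mid B^*Y=b'\}$ and $\mathcal S=C+\mathrm{Im}\,B$. Their *center* is a matrix $W_+>0$ with $W_+\in\mathcal X$ and $W_+^{-1}\in\mathcal S$. It is unique, since $D$ vanishes on any two centers. The *Newton direction* at $W=LL^T$ is the matrix $E$ determined by

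$$L(I+E)L^T\in\mathcal X,\qquad L^{-T}(I-E)L^{-1}\in\mathcal S .$$

It is found from the *Newton system*

$$H_Wh=B^*(2W-WCW)-b',\qquad E=I-L^T(C+Bh)L. \tag{7}$$

**Lemma 2.1** *Let $\|E\|_2\le0.1$. The process $W\mapsto L(I-E)^{-1}L^T$ converges to the center $W_+$, and each iteration at least squares $\|E\|_2$. All iterates lie within $d$-distance $1.2\|E\|_2$ of the initial $W$, and*

$$0.8\|E\|_2\le d(W,W_+)\le1.2\|E\|_2 .$$

**Proof.** The direction spaces of $L^{-1}\mathcal XL^{-T}$ and $L^T\mathcal SL$ are orthogonal complements. Therefore

$$\|E\|_2^2=\mathrm{dist}^2(I,L^{-1}\mathcal XL^{-T})+\mathrm{dist}^2(I,L^T\mathcal SL). \tag{8}$$

For the new factor $L(I-E)^{-1/2}$, the first space contains $I-E^2$ and the second contains $I$. So the new direction has norm at most $\|E\|_2^2$. The first iteration moves $W$ by $\|\ln(I-E)\|_2$, which is between $0.95\|E\|_2$ and $1.06\|E\|_2$. All later iterations together move it by at most $0.11\|E\|_2$. At the limit the direction is zero. ∎

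Put

$$R(W)=\tfrac12\|\ln W\|_2^2,\qquad \Theta=2+\lceil2\ln(7\nu+2)\rceil .$$

Comparing both $W$ and $I$ with $X_*$, we see that

$$\delta(W)\le7\nu\ \Rightarrow\ \|\ln W\|\le\Theta-2. \tag{9}$$

**Lemma 2.2** *Let $W=LL^T$ and $\|\ln W\|\le\Theta-2$. For symmetric $E$ with $\|E\|\le1$,*

$$R(Le^EL^T)\le R(W)+\langle\ln(L^TL),E\rangle+\tfrac12\Theta\|E\|_2^2 .$$

**Proof.** The matrix $Le^{\alpha E}L^T$ has the same spectrum as $M=e^{\alpha E/2}L^TLe^{\alpha E/2}$, and $dM/d\alpha=(EM+ME)/2$. So the first derivative of $R$ in $\alpha$ is $\langle\ln M,E\rangle$. In an eigenbasis of $M$, with eigenvalues $m_i$, the second derivative is

$$\sum_{i,j}\frac{\ln m_i-\ln m_j}{m_i-m_j}\cdot\frac{m_i+m_j}2\,E_{ij}^2 .$$

The coefficient of $E_{ij}^2$ is $y\coth y\le1+y$, where $y=\frac12|\ln(m_i/m_j)|$. For $0\le\alpha\le1$ we have $y\le\|\ln M\|\le\Theta-1$. ∎

## 2.2 Acceleration strategy: description of a round

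We keep a scaling matrix $W$ and a *lagging* matrix $V=KK^T$. Initially $W=V=K=I$. Put

$$\tau_0=\frac1{3\Theta\sqrt\nu},\qquad s=\ln\Big(1+\frac1{2\Theta}\Big)\in\Big[\frac1{4\Theta},\frac1{2\Theta}\Big].$$

The following two actions are performed in turn.

**Step.** Compute

$$Z=\sqrt\nu\,\ln W,\qquad \hat X=\tfrac12\big(Z+\sqrt{Z^2+4I}\big),\qquad X=W^{1/2}\hat XW^{1/2},\qquad S=X^{-1}.$$

Note that $\hat X-\hat X^{-1}=Z$. For $\tau>0$ consider the spaces

$$\mathcal X_\tau=\{Y\mid B^*Y=B^*W+\tau(b-B^*X)\},\qquad \mathcal S_\tau=W^{-1}+\tau(S_0-S)+\mathrm{Im}\,B. \tag{10}$$

Their Newton direction at $W$ is $\tau\rho$, where $\rho$ is the direction for $\tau=1$. Choose $\tau=\min\{\tau_0,\,0.09/\|\rho\|_2\}$ and replace $W$ by the center of (10), using Lemma 2.1. The step is *short* if $\tau<\tau_0$.

**Exchanges.** Write $W=Ke^\Lambda K^T$. While $\|\Lambda\|\ge1$, take a unit eigenvector $u$ of $\Lambda$, supported in one block, whose eigenvalue $\ell$ has $|\ell|=\|\Lambda\|$. With $J=\mathrm{sign}(\ell)\,s\,uu^T$, set

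$$W_+=Ke^{\Lambda-J}K^T,\qquad V_+=Ke^JK^T,\qquad K_+=Ke^{J/2}, \tag{11}$$

and recompute $\Lambda$ from the new matrices.

The round ends when the sum of the step sizes $\tau$ reaches 4. Its result is the average $\bar X=\sum\tau X/\sum\tau$ over the steps.

An exchange is a rank 1 correction of $V$ towards $W$, as in Karmarkar's scheme. The difference is that $W$ also moves towards $V$, by the same amount. This makes every correction decrease a potential.

## 2.3 The Main Inequalities

Set

$$\Psi(W)=\delta(W)+\sqrt\nu\,R(W)\ \ge0 .$$

**Lemma 2.3** *Let $\|\ln W\|\le\Theta-2$, and let a step transform $W$ into $W_+$. Then*

$$\Psi(W_+)\le\Psi(W)-\tau\,\delta(X)-\Theta\sqrt\nu\;d^2(W,W_+).$$

**Proof.** Put $\Delta=W_+-W$ and $\Delta'=W_+^{-1}-W^{-1}$. By (10),

$$X_*-X-\Delta/\tau\in\mathrm{Ker}\,B^*,\qquad S_*-S-\Delta'/\tau\in\mathrm{Im}\,B .$$

These two matrices are orthogonal. We expand their inner product, using $\langle X_*-X,S_*-S\rangle=-\delta(X)$ and $\langle\Delta,\Delta'\rangle=-D(W,W_+)$. The result is

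$$\delta(W_+)-\delta(W)=-\tau\delta(X)-\tau^{-1}D(W,W_+)+\langle\Delta,S\rangle+\langle\Delta',X\rangle. \tag{12}$$

Write $W_+=W^{1/2}e^EW^{1/2}$, so that $\|E\|_2=d(W,W_+)\le0.12$. We have $e^{\pm E}-I\le\pm E+E^2$ and $\hat X+\hat X^{-1}=\sqrt{Z^2+4I}\le\Theta\sqrt\nu\,I$. Hence

$$\langle\Delta,S\rangle+\langle\Delta',X\rangle=\langle e^E-I,\hat X^{-1}\rangle+\langle e^{-E}-I,\hat X\rangle\le-\langle E,Z\rangle+\Theta\sqrt\nu\,\|E\|_2^2 .$$

Lemma 2.2 with $L=W^{1/2}$ gives

$$\sqrt\nu\,(R(W_+)-R(W))\le\langle E,Z\rangle+\tfrac12\Theta\sqrt\nu\,\|E\|_2^2 .$$

Combine these bounds with (12). The terms $\langle E,Z\rangle$ cancel, and $\tau^{-1}D(W,W_+)\ge3\Theta\sqrt\nu\,\|E\|_2^2$. ∎

**Lemma 2.4** *Let $\|\ln W\|,\|\ln V\|\le\Theta-2$. An exchange (11) satisfies*

$$\Psi(W_+)+\Psi(V_+)\le\Psi(W)+\Psi(V)-\frac{\sqrt\nu}{8\Theta}.$$

**Proof.** Inverting $W$ and $V$, replacing $K$ by $K^{-T}$ and interchanging $X_*$ with $S_*$ preserves $\Psi$ and changes the sign of $\Lambda$. So we may assume $\ell\ge1$.

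**1.** Since $\Lambda u=\ell u$, the sum $\delta(W)+\delta(V)$ changes by

$$(e^s+e^{\ell-s}-1-e^\ell)\,u^TK^TS_*Ku+(e^{-s}+e^{s-\ell}-1-e^{-\ell})\,u^TK^{-1}X_*K^{-T}u .$$

Both coefficients are nonpositive, because the exponential is convex and $0\le s\le\ell$.

**2.** Put $M=K^TK$ and $M'=e^{\Lambda/2}Me^{\Lambda/2}$. Apply Lemma 2.2 to $V$ with the factor $K$, and to $W$ with the factor $Ke^{\Lambda/2}$. The sum $R(W)+R(V)$ changes by at most

$$s\,u^T(\ln M-\ln M')u+\Theta s^2. \tag{13}$$

Since $\ell$ is the largest eigenvalue of $\Lambda$, we have $e^{-\Lambda}\ge e^{-\ell}I$. So for every $\alpha>0$,

$$u^T(\alpha I+M')^{-1}u=e^{-\ell}\,u^T(\alpha e^{-\Lambda}+M)^{-1}u\le u^T(\alpha I+e^\ell M)^{-1}u .$$

The representation $\ln Y=\int_0^\infty\{(1+\alpha)^{-1}I-(\alpha I+Y)^{-1}\}\,d\alpha$ now gives

$$u^T(\ln M')u\ge\ell+u^T(\ln M)u .$$

Thus (13) is at most $-s+\Theta s^2\le-s/2\le-1/(8\Theta)$. ∎

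## 2.4 A round: # of steps and corrections

**Proposition 2.1** *Let $\delta(I)\le3\nu$. Then:*

(i) *the round has $O(\Theta\sqrt\nu)$ steps and $O(\Theta\sqrt\nu)$ exchanges;*

(ii) *$\delta(\bar X)\le\frac12\delta(I)$;*

(iii) *always $V\ge e^{-\Theta}I$, and the matrix of every Newton system is $e^3$-compatible with the current $H_V$.*

**Proof.** Initially $\Psi(W)+\Psi(V)=2\delta(I)\le6\nu$. While this potential is at most $7\nu$, (9) allows us to apply Lemmas 2.3 and 2.4. So the potential never increases.

By Lemma 2.4 there are at most $56\,\Theta\sqrt\nu$ exchanges. In a short step $d(W,W_+)\ge0.06$ by Lemma 2.1, so Lemma 2.3 leaves room for $O(\sqrt\nu)$ short steps. The other steps number at most $4/\tau_0+1$. This proves (i).

Summing the two lemmas over the round gives $\sum\tau\delta(X)\le2\delta(I)$. Since $\sum\tau\ge4$ and $\delta$ is convex, (ii) follows.

The bound on $V$ follows from (9). Every step starts with $W$ which is $e$-compatible with $V$, and its Newton iterates stay within distance $0.12$ of this $W$. Now (6) gives (iii). ∎

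# 3 Prescaling Matrices

The Newton systems are solved by prescaled Conjugate Gradients. Suppose the prescaling matrix is $O(1)$-compatible with the matrix of the system. Then relative accuracy $\xi$ in the energy norm takes $O(\ln(2/\xi))$ iterations [NN 93, Proposition 2.2]. By Proposition 2.1, it is enough to maintain a matrix $O(1)$-compatible with $H_V$, together with its inverse.

## 3.1 Preliminary remarks

We say that an event holds *with high probability* if it fails with probability at most $(p/2\nu)^{C}$. Here the constant $C$ can be made as large as needed by adjusting the other constants. Set

$$\sigma=(\nu+n)/\sqrt\nu,\qquad r=\lceil C_1\sigma\chi^2\rceil,$$

with a large constant $C_1$. Note that $n/\sigma\le\sqrt\nu$ and $n\le\sigma^2$.

We use sparse embeddings [Co 16]. There is a random matrix $\Omega$, with $O(n\chi)$ rows and $O(\chi)$ nonzeros per column, which with high probability preserves all squared norms in a fixed subspace of dimension at most $n$ within the factors $1\pm1/8$.

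Let $P$ be an orthoprojector in $\mathbf R^\nu$, and let $N\ge H_P$ be a positive definite $n\times n$ matrix. Define

$$B_i=P\,(BN^{-1/2}e_i)\,P,\qquad \Sigma(P,N)=\sum_{i=1}^nB_i^2 .$$

When $\Sigma$ is small, $H_P$ can be estimated from few random vectors.

**Lemma 3.1** *Let $\|\Sigma(P,N)\|\le\sigma$, and let $\Xi$ be a standard Gaussian $\nu\times k$ matrix, $r/2\le k\le r$. With high probability, for all $h$,*

$$\Big|\,k^{-1}\|P(Bh)P\,\Xi\|_2^2-h^TH_Ph\,\Big|\le\tfrac18\,h^TNh .$$

To *remove* a unit vector $v\in\mathrm{Im}\,P$ means to replace $P$ by $P'=P-vv^T$. For $\epsilon>0$ put

$$f_\epsilon(P)=\ln\mathrm{Det}(H_P+\epsilon H_I).$$

No removal increases $f_\epsilon$, and its values lie in an interval of length $n\ln(1+1/\epsilon)$.

**Lemma 3.2** *Let $N\ge H_P$ and $N\ge\epsilon H_I$. Removing $v$ decreases $f_\epsilon$ by at least $\frac12v^T\Sigma(P,N)v$.*

**Proof.** By concavity of $\ln\mathrm{Det}$, and since $H_P+\epsilon H_I\le2N$, the decrease is at least

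$$\tfrac12\mathrm{Tr}\big(N^{-1}(H_P-H_{P'})\big)=\tfrac12\sum_i\big(\|B_i\|_2^2-\|P'B_iP'\|_2^2\big)\ge\tfrac12\sum_i\|B_iv\|_2^2 .\qquad∎$$

The next lemma provides a starting approximation, however ill-conditioned the data are.

**Lemma 3.3** *Let $\Xi_0$ be a standard Gaussian $\nu\times r$ matrix. With high probability, for all $h$,*

$$\|Bh\|_2/\mathrm{poly}\le\|(Bh)\Xi_0\|_2\le\mathrm{poly}\cdot\|Bh\|_2 .$$

Lemmas 3.1 and 3.3 are proved in Appendix B.

## 3.2 Updating rules

At the beginning of a round, draw independent Gaussian $\nu\times r$ matrices $\Xi_0,\Xi$ and sparse embeddings $\Omega_0,\Omega$ of $\mathbf R^{\nu r}$. Let $H^\circ$ be the Gram matrix of the mapping $h\mapsto\Omega_0\,\mathrm{vec}((Bh)\Xi_0)$. By Lemma 3.3, with high probability $H^\circ$ is $\pi$-compatible with $H_I$, where $\pi=\mathrm{poly}$ is a known power of 2.

We follow a sequence of *targets*

$$N=H_V+\theta H^\circ .$$

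Before the first step, $V=I$ and $\theta$ runs through $\pi,\pi/2,\dots,1/\pi,0$. Afterwards $\theta=0$, and each exchange gives a new target. Neighbouring targets are 2-compatible, and the first one is 2-compatible with the known matrix $\pi H^\circ$. The targets are never formed; we only multiply vectors by them.

We also keep a block-diagonal orthoprojector $P$, initially $I$. Let $C_P$ be the matrix of the mapping

$$h\mapsto r^{-1/2}\,\Omega\,\mathrm{vec}\big(P(Bh)P\,\Xi\big).$$

Each new target is processed as follows.

**1.** If the target comes from an exchange with $Pu\ne0$, remove $Pu/\|Pu\|_2$. This maintains $KP=P$. Hence $V\ge KPK^T=P$ and $N\ge H_P$.

**2.** Perform *tests*. In a test, draw a standard Gaussian $\Gamma\in S_{\mathcal M}$ and a centered Gaussian vector $g$ with covariance $\theta H^\circ$. Solve

$$Nh=B^*(K\Gamma K^T)+g$$

using the previous prescaling matrix ($\pi H^\circ$ for the first target). The solution has covariance $N^{-1}$. So $Y=P(Bh)P$ is distributed as $\sum\gamma_iB_i$ with independent standard Gaussian $\gamma_i$.

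If $Y$ has an eigenvalue of modulus at least $0.6\sqrt\sigma$, remove a corresponding eigenvector supported in one block. Stop after $\lceil C_2\chi\rceil$ consecutive tests without a removal, where $C_2$ is a large constant.

**3.** Take as the new prescaling matrix

$$\tilde N=N-H_P+C_P^TC_P. \tag{14}$$

The same $\Xi,\Omega$ serve for the whole round, so the trajectory must not adapt to them. Both the Newton systems (7) and the tests use a solution $h$ only through $Bh$. We compute $Bh$ to accuracy $\xi'$ and add to it $\xi$ times a fresh standard Gaussian element of $S_{\mathcal M}$. Here $\xi=1/\mathrm{poly}$ is small enough for Appendix A, and $\xi'=\xi/\mathrm{poly}$ is much smaller. Only this noisy matrix is passed on.

## 3.3 Key estimate

**Proposition 3.1** *With high probability, a round has $\tilde O(\sqrt\nu)$ removals and tests, and every matrix (14) is 2-compatible with its target. Each system of the round then takes $\tilde O(1)$ Conjugate Gradient iterations.*

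**Proof.** Condition on the event that $H^\circ$ is $\pi$-compatible with $H_I$. Consider first the *ideal run*, in which the systems are solved exactly before the noise is added. Its trajectory, including all $P$ and $N$, is independent of $(\Xi,\Omega)$. With high probability all noise terms have norm at most $\mathrm{poly}\cdot\xi$, so Proposition 2.1 holds in the form given in Appendix A.

In a test, an approximate eigenvector is projected by $P$ and normalized. For small $\xi$, a removal occurs whenever $\|Y\|\ge\sqrt{\sigma/2}$, and every removed vector satisfies $|v^TYv|\ge\sqrt\sigma/2$. Write $\Sigma=\Sigma(P,N)$.

**1.** *A large $\Sigma$ is detected.* Let $\|\Sigma\|>\sigma$, and let $w$ be a leading unit eigenvector. Then $\|Yw\|_2^2$ is a nonnegative Gaussian quadratic form with mean above $\sigma$. Its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it exceeds $\sigma/2$ with probability at least $1/12$. Thus with high probability $\|\Sigma\|\le\sigma$ whenever the tests stop.

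**2.** *Removals are few.* Subadditivity of matrix cumulants [Tr 12, Lemmas 3.4 and 4.3] gives, for every $\beta$,

$$\mathbf E\,\mathrm{Tr}\exp(\beta Y-\beta^2\Sigma/2)\le\nu .$$

Take $\beta=\pm4k/\sqrt\sigma$, where $k$ is a large multiple of $\chi$. With probability at least $1-2\nu e^{-k}$,

$$\pm Y\le\frac{2k}{\sqrt\sigma}\,\Sigma+\frac{\sqrt\sigma}4\,I .$$

So a vector removed in a test satisfies $v^T\Sigma v\ge\sigma/(8k)$.

All targets satisfy $N\ge\epsilon H_I$ with $\epsilon=e^{-2\Theta}$, by Proposition 2.1(iii) and (6). Lemma 3.2 therefore bounds the number of such removals in the whole round by $O(kn\Theta/\sigma)=\tilde O(\sqrt\nu)$. Rule 1 adds at most one removal per exchange. There are $O(\chi)$ tests per removal or target.

**3.** *Compatibility.* Condition on the ideal trajectory. Apply Lemma 3.1, and then the property of $\Omega$, to each pair $(P,N)$ used in (14). With high probability, for all these pairs,

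$$\pm(\tilde N-N)\le\big(\tfrac18+\tfrac18\cdot\tfrac98\big)N\le\tfrac12N .$$

**4.** *The actual run.* Suppose the actual and ideal runs have coincided so far, with the same $(\Xi,\Omega)$, and the events above have not failed. The exact solution of the current system has energy norm at most poly. For the Newton systems see Appendix A; for the tests this holds with high probability. The matrix of the system is at least $H_I/\mathrm{poly}$. So $\tilde O(1)$ iterations give $Bh$ to accuracy $\xi'$.

The two noisy answers are then Gaussian, with covariance $\xi^2I$ and with means at most $\xi'$ apart. They can be coupled to coincide with probability at least $1-\xi'/\xi$. A union bound over the systems shows that the two runs coincide throughout, with high probability. ∎

# 4 Efficiency of the Acceleration

## 4.1 Efficiency: general relations

**Proof of Theorem 1.1. 1.** *Correctness.* Start from $W_0=\mathcal A(x_0)^{-1}$, and use the result of each round to start the next one. Put $\epsilon_0=10^{-6}\kappa^2$. By (5), Proposition 2.1 and Appendix A, after $O(\ln2\nu)$ rounds we have $W=LL^T$ with $\delta(W)\le4\epsilon_0$. Then $\hat S_*=L^TS_*L$ satisfies $\|\hat S_*-I\|_2\le0.003\kappa$.

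Now minimize $\|L^T\mathcal A(x)L-I\|_2$ over $x=x_0+h$. This is one more linear system. A prescaling matrix for it is supplied by the part of Sect. 3.2 which precedes the first step. The exact minimizer projects $I$ onto an affine space containing $\hat S_*$. So the computed $\hat S=L^T\mathcal A(x)L$ satisfies $\|\hat S-\hat S_*\|_2\le0.004\kappa$, and $x$ is strictly feasible.

Since $F_{t'}'(x)=A^*(X_*-\mathcal A(x)^{-1})$, the Newton decrement at $x$ is at most

$$\|\hat S^{1/2}\hat S_*^{-1}\hat S^{1/2}-I\|_2\le\kappa/100 .$$

With suitable constants the total probability of failure is at most $p$. The method is stopped if it exceeds the counts in Propositions 2.1 and 3.1.

**2.** *Steps and tests.* A product with $H_W$ or $N$, a product with $\tilde N^{-1}$, or a blockwise diagonalization costs $\tilde O(z+\nu\mu^2+n^2)$. A round has $\tilde O(\sqrt\nu)$ of them.

**3.** *Beginning of a round.* For $v\in\mathbf R^\nu$, let $M_v$ be the matrix of $h\mapsto(Bh)v$. Its columns are $L_0^T(Ae_i)(L_0v)$, so it costs $O(z+n\nu\mu)$. If $v$ is supported in one block, $M_v$ has at most $\mu$ nonzero rows.

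The matrices $H^\circ$ and $C_I$ are obtained from the $2r$ matrices $M_v$, with $v$ running through the columns of $\Xi_0$ and $\Xi$. The embeddings cost $\tilde O(r\nu n)$. Gram matrices, and factorizations for the $O(\chi)$ values of $\theta$, cost $\tilde O(n^3)$. The total is

$$\tilde O\big(\sqrt\nu\,(1+n/\nu)(z+n\nu\mu)+n^3\big).$$

For $V=P=I$, expression (14) equals $\theta H^\circ+C_I^TC_I$. So $H_I$ is not needed, and it remains to track the changes of (14).

**4.** *Corrections.* In an exchange, $V_+-V=\alpha vv^T$ with $v=Ku$ and a scalar $\alpha$. By (6), $H_V$ changes by $\alpha M_v^T(V_++V)M_v$. Likewise, removing $v$ decreases $H_P$ by $M_v^T(P+P')M_v$. Further, with $y=M_vh$,

$$P'(Bh)P'\,\Xi-P(Bh)P\,\Xi=-v\,(y^TP\,\Xi)-(P'y)(v^T\Xi).$$

Thus $C_{P'}-C_P=TM_v$, where $T$ has $\tilde O(n)$ rows and at most $\mu$ relevant columns. To get $T$, form the matrices of $g\mapsto\Omega\,\mathrm{vec}(vg^T)$ and $y\mapsto\Omega\,\mathrm{vec}(yv^T\Xi)$, which have $\tilde O(\mu r)$ nonzeros. Then multiply them by the relevant blocks of $\Xi^TP$ and $P'$.

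So each exchange or removal changes (14) by a matrix of rank $O(\mu)$. This matrix is obtained in factored form at the cost $\tilde O(z+n\mu(n+\nu))$.

Suppose that $k$ such changes occur between two consecutive prescaling matrices with $\theta=0$. We update the inverse by the Woodbury formula if $k\mu\le n$, and invert anew otherwise. In both cases the cost is $O(k\mu n^2)$. A round has $\tilde O(\sqrt\nu)$ changes. Adding the costs in 2–4 gives (3).

**5.** *Fast multiplication.* Regard the LMI as one block. Diagonalization, factorization and inversion of $k\times k$ matrices now cost $\tilde O(k^\omega)$. A matrix $M_v$ costs $O(z+(1+n/\nu)\nu^\omega)$. Every product in a correction has one dimension $O(\nu)$ and two dimensions $\tilde O(n+\nu)$, so it costs $\tilde O((1+n/\nu)^2\nu^\omega)$. The same amount per change covers the updating of the inverse. This gives (4). ∎

**Remark 4.1** The two-stage scheme of [NN 93] also needs the dual local norms of $F'(x)$ and $c$, in order to switch between its stages. Each is found to relative accuracy $1/\mathrm{poly}$ from one system with the matrix $F''(x)$. This system is prescaled by Sect. 3.2 with $W_0=\mathcal A(x)^{-1}$, within the same cost bounds.

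## 4.2 Efficiency: examples

### 4.2.1 General "unstructured" case

Let there be $m$ dense blocks of size $\mu\le n$, and use traditional linear algebra. Then $\nu=m\mu$ and $z\le n\mu\nu$, so (3) becomes $\tilde O(\sqrt\nu\,n\mu(n+\nu)+n^3)$. The basic method costs $\nu^{3/2}n^2\mu$. The acceleration ratio is therefore

$$\mathcal R=\tilde O\Big(\frac1n+\frac1{m\mu}+\frac n{m^{3/2}\mu^{5/2}}\Big). \tag{15}$$

Since $n\le m\mu^2$, the gain is always at least $\min\{n,\sqrt{m\mu}\}$, up to logarithms. This quantity dominates both factors of [NN 93] throughout their range.

When $n$ is of order $\mu$, the gain is $n$ for every $m$. For one block and any $n\ge\mu$, the cost is $\tilde O(n^2\mu^{3/2}+n^3)$. If $n$ is polynomially smaller than $\mu^2$, this is less than the cost $n^2\mu^2$ of a *single* step of the basic method.

### 4.2.2 Sparse case

Let $n=O(\nu)$, with no assumption on the ranks or the sparsity pattern of the data. For every fixed $\zeta>0$, (4) gives

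$$\tilde O(\nu^{1/2}z+\nu^{11/4+\zeta}).$$

For small $\zeta$ this is below (2) for every $z$. At $z=\nu^2$ the exponent drops from $313/108\approx2.898$ to $2.75+\zeta$. The bound is below the dense bound $\nu^{13/4}$ whenever $z$ is polynomially smaller than $\nu^{11/4}$.

# 5 Concluding Remarks

The scheme of Section 2 is deterministic and does not depend on how the systems are solved. It can be combined with any structure which makes rank 1 corrections of the scaling matrix cheap.

Our estimates count real arithmetic operations. We have not studied bit complexity, and the constants and logarithmic factors have not been optimized. We claim no lower bound for (1): the comparison with the cost of gradients concerns methods which evaluate a gradient directly at each of $\sqrt\nu$ steps.

# 6 Appendix A. Inexact Computations

For a symmetric $k\times k$ matrix $M$, one can find an orthogonal $U$ and a diagonal $M_0$ with $\|M-UM_0U^T\|\le\xi\|M\|$. This takes $k^\omega$ operations, times a power of $\ln(k/\xi)$ [So 25]; a nearly orthogonal $U$ is made orthogonal by a QR factorization. All matrix functions are computed in this way.

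Suppose that matrix functions, diagonalizations and the matrices $Bh$ in (7) have errors at most $\eta$. We show that for a suitable $\eta=1/\mathrm{poly}$, Proposition 2.1 remains true with (ii) replaced by

$$\delta(\bar X)\le\tfrac12\delta(I)+\epsilon_0,$$

and that each step uses $\tilde O(1)$ Newton systems.

While $\Psi(W)+\Psi(V)\le7\nu$, the matrices $W,V,K,X,X_*,S_0$ and their inverses have norms at most poly, by (5) and (9). By (8), the same bound holds for $\rho$, and hence for $Bh$ in (7). The functions $\delta$ and $\Psi$ have Lipschitz constants at most poly near these matrices.

*Steps.* The value of $\tau$ found from an approximate $\rho$ satisfies $\tau\|\rho\|_2\le0.1$. For a short step it also satisfies $\tau\|\rho\|_2\ge0.08$. These are the only properties of $\tau\le\tau_0$ used in Section 2.

Let $W_+$ be the exact center of (10) for this $\tau$ and the current $W$. Each computed Newton iterate is within $\mathrm{poly}\cdot\eta$ of the exact successor of the preceding one. By (8), the exact directions at consecutive computed iterates satisfy

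$$\|E'\|_2\le\|E\|_2^2+\mathrm{poly}\cdot\eta .$$

After $O(\ln(1/\eta))$ iterations, $\|E\|_2\le\mathrm{poly}\cdot\eta$. By Lemma 2.1 the last iterate is then within $\mathrm{poly}\cdot\eta$ of $W_+$.

*Exchanges.* Diagonalizing $K^{-1}WK^{-T}$ gives a matrix $\Lambda$, with explicit eigenvectors, such that $Ke^\Lambda K^T$ is within $\mathrm{poly}\cdot\eta$ of $W$. We apply the exchange rule to this nearby matrix. The matrices $K_+$ and $V_+$ are computed exactly, and $W_+$ to within $\mathrm{poly}\cdot\eta$.

Thus each step or exchange satisfies its inequality from Sect. 2.3, with the computed $X$, up to an additive term $\mathrm{poly}\cdot\eta$. Choose $\eta$ so that these terms sum to at most $\epsilon_0$ over twice the number of actions allowed in Proposition 2.1(i). The potential then stays below $6\nu+\epsilon_0\le7\nu$, and the proof of the proposition applies unchanged.

# 7 Appendix B. Proofs of Lemmas 3.1 and 3.3

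We use three known estimates.

- A Gaussian series $M=\sum\gamma_jM_j$ of $\nu\times n$ matrices, with $\|\mathbf EMM^T\|\le\sigma$ and $\|\mathbf EM^TM\|\le\sigma$, satisfies $\mathrm{Prob}\{\|M\|^2\ge2\sigma y\}\le(\nu+n)e^{-y}$ [Tr 12, Theorem 1.5].
- Let $Y_j$ be independent centered symmetric $n\times n$ matrices with $\|Y_j\|\le q$ and $\|\sum\mathbf EY_j^2\|\le w$. Then $\mathrm{Prob}\{\|\sum Y_j\|\ge y\}\le2n\exp\{-y^2/(2w+2qy/3)\}$ [Tr 12, Theorem 1.4].
- For a standard Gaussian $k\times r$ matrix, the largest singular value is at most $\sqrt r+\sqrt k+y$. If $k\le r$, the smallest is at least $\sqrt r-\sqrt k-y$. Each bound fails with probability at most $e^{-y^2/2}$ [DS 01].

**Proof of Lemma 3.1.** For a standard Gaussian $g\in\mathbf R^\nu$, put $M=[B_1g,\dots,B_ng]$. Then

$$\|P(Bh)Pg\|_2=\|MN^{1/2}h\|_2,\qquad \mathbf EMM^T=\Sigma(P,N),\qquad \mathbf EM^TM=N^{-1/2}H_PN^{-1/2}\le I .$$

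We must show that the average of $k$ independent copies of $M^TM$ is within $1/8$ of its mean in the operator norm.

Let $q$ be a large multiple of $\sigma\chi$, and replace each copy by zero if its norm exceeds $q$. By the first estimate, with high probability no copy is changed. Integrating the same tail bound shows that the mean changes by at most $1/16$.

After centering, each truncated copy has norm at most $q$ and second moment at most $qI$. By the second estimate, their average has norm at most $1/16$, except with probability $2n\exp\{-k/(600q)\}$. This is small enough when $C_1$ is large. ∎

**Proof of Lemma 3.3.** With high probability $\|\Xi_0\|\le q$, where $q=\sqrt\nu+2\sqrt r$. This gives the upper bound.

For the lower bound put $\epsilon=\frac14(1+q)^{-4}$. We construct a projector which is used only in this proof. Start from $P=I$, and remove a leading eigenvector of $\Sigma(P,H_P+\epsilon H_I)$ as long as the norm of this matrix exceeds $\sigma$. By Lemma 3.2 and $n\le\sigma^2$, the number $k$ of removals satisfies

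$$k\le2n\ln(1+1/\epsilon)/\sigma\le r/4 .$$

Put $Q=I-P$. The matrices $Q\Xi_0$ and $P\Xi_0$ are independent. By the third estimate, with high probability

$$\|MQ\Xi_0\|_2\ge\|MQ\|_2\quad\text{for all }M. \tag{16}$$

Let the columns of $U$ be an orthonormal basis of $\mathrm{Ker}(Q\Xi_0)$, chosen as a function of $Q\Xi_0$. Then $\Xi_0U=P\Xi_0U$ is distributed as $P$ times a standard Gaussian matrix with $r-k$ columns. Write $Y=Bh$ and $y=\|Y\Xi_0\|_2$. We have $y\ge\|PYP\Xi_0U\|_2$. So Lemma 3.1, with $N=H_P+\epsilon H_I$, gives with high probability, for all $h$,

$$\|PYP\|_2\le2y+\sqrt\epsilon\,\|Y\|_2 .$$

Apply (16) to the identities $PYQ\Xi_0=PY\Xi_0-PYP\Xi_0$ and $QYQ\Xi_0=QY\Xi_0-QYP\Xi_0$. Since $Y$ is symmetric,

$$\|PYQ\|_2\le y+q\|PYP\|_2,\qquad \|QYQ\|_2\le y+q\|PYQ\|_2 .$$

Adding the four blocks of $Y$, we obtain

$$\|Y\|_2\le(3+q)y+(1+q)^2\|PYP\|_2\le\mathrm{poly}\cdot y+\tfrac12\|Y\|_2 .\qquad∎$$
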